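\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bb}[1]{\mathbf{#1}}

\title{\LARGE \bf A Direct Proof of the Li--Mehr--Horowitz Uniqueness Criterion for Lane Choice at Traffic Diverges with a Bifurcating Lane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At many freeway diverges, a middle lane serves both exits, and drivers must choose between this shared lane and a lane reserved for their own exit. Li, Mehr and Horowitz modeled the outcome as a Wardrop equilibrium and showed that it is unique when the cost coefficients satisfy one inequality for each of the two exits. Their proof analyzes the best responses of an auxiliary two--player game. In this paper, we prove their theorem, under the same hypotheses, with a single chain of inequalities that compares two equilibria at the exit where they differ most. The argument uses no auxiliary game, derivatives or case analysis. As a supplement, we show that the coefficient $\nu$ of the nonlinear cost term can be replaced by $\nu/2$ in their condition, and by no smaller constant multiple of $\nu$.
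\end{abstract}

\section{Introduction}\label{intro}

Lane choice upstream of a diverge affects how much congestion the diverge creates. An equilibrium model gives a definite prediction of this choice only if its equilibrium is unique, and uniqueness can fail when several classes of vehicles share a lane and impose different costs on each other. Two lines of earlier work bear on this question: aggregate models of lane choice, and general criteria for uniqueness.

In the first line, Mehr, Li and Horowitz~\cite{mehr2018} described bypassing at a diverge as a Wardrop equilibrium~\cite{wardrop1952}. Li, Mehr and Horowitz~\cite{li2019} then treated a diverge with a bifurcating lane, and their main theorem gives a sufficient condition for uniqueness. In both papers, the proof introduces a two--player game and checks, in three cases, that its Nash equilibria are the Wardrop equilibria. It then bounds the slopes of the best responses by implicit differentiation and counts the fixed points of their composition. More recently, Wang, He and Li~\cite{wang2026} proved uniqueness for a weaving ramp, in a model with affine costs and a single free variable. That result does not cover the two coupled choices at a bifurcating lane, and we know of no proof of the theorem of~\cite{li2019} other than the original one.

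The second line starts from the fact that a strictly diagonally dominant matrix is nonsingular, which is proved by examining the largest coordinate of a null vector (see~\cite{taussky1949}). Nonlinear counterparts appear in the theory of $P$--functions and complementarity problems~\cite{more1973,more1974} and in the uniqueness theorem of Gabay and Moulin for Nash equilibria~\cite{gabay1980}. Later treatments by variational inequalities include~\cite{scutari2012,parise2017}.

In this paper, we apply the largest--coordinate idea directly to the Wardrop conditions. The idea is classical, and Theorem~\ref{thm:uniq} below is due to~\cite{li2019}. Our contribution is the observation that one algebraic identity and two elementary estimates replace the auxiliary game and both lemmas of the original proof. No reformulation as a variational inequality is needed, and none of the results cited above is used.

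Section~\ref{sec:model} recalls the model. Section~\ref{sec:prop} proves existence and then gives the new proof of the uniqueness theorem. Section~\ref{sec:param}, on which that proof does not depend, finds the best constant in the uniqueness condition. Section~\ref{sec:concl} concludes.

\section{The Model}\label{sec:model}

We use the model and notation of~\cite{li2019}. The exits are indexed by $I=\{1,2\}$, and $j$ always denotes the exit other than $i$. A fraction $q_i\geq 0$ of the vehicles is bound for exit $i$, where $q_1+q_2=1$. This fraction splits into $x_i^f$ on the feed--through lane, which leads only to exit $i$, and $x_i^b$ on the bifurcating lane, which leads to both exits. The flow vector $\bb{x}=(x_i^f,x_i^b: i\in I)$ is called feasible when
\begin{equation}\label{eq:feas}
x_i^f+x_i^b=q_i,\qquad x_i^f\geq 0,\qquad x_i^b\geq 0\qquad (i\in I).
\end{equation}
In particular, a feasible vector is determined by $(x_1^b,x_2^b)$.

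For a vehicle bound for exit $i$, the two lanes cost
\begin{equation}\label{eq:costs}
J_i^f(\bb{x})=C_i^f x_i^f,\qquad
J_i^b(\bb{x})=C^b\left(\lambda_i x_i^b+\mu_i x_j^b\right)+\nu x_i^b x_j^b.
\end{equation}
Throughout, $C_i^f, C^b,\nu>0$ and $\lambda_i,\mu_i\in(0,1]$. The product term is a penalty for mixing the two destinations in one lane. A diverge is a pair $G=(\bb{Q},\bb{C})$, where $\bb{Q}=(q_1,q_2)$ and $\bb{C}$ lists the cost coefficients.

\begin{definition}\label{def:wdp}
An equilibrium of $G$ is a feasible vector $\bb{x}$ such that, for both $i\in I$,
\begin{equation}\label{eq:wdp}
x_i^f\left(J_i^f(\bb{x})-J_i^b(\bb{x})\right)\leq 0,\qquad
x_i^b\left(J_i^b(\bb{x})-J_i^f(\bb{x})\right)\leq 0.
\end{equation}
\end{definition}

In words, vehicles use a lane only if it costs them no more than their alternative.

\section{Equilibrium Properties}\label{sec:prop}

We treat existence first and uniqueness second. The two arguments are independent.

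\subsection{Equilibrium Existence}

In~\cite{li2019}, existence is quoted from Braess and Koch~\cite{braess1979}. To keep this paper self--contained, we derive it from the intermediate value theorem, writing the best responses of~\cite{li2019} in closed form.

\begin{proposition}\label{prop:exist}
Every diverge $G=(\bb{Q},\bb{C})$ has an equilibrium.
\end{proposition}

\begin{proof}
For $t\geq 0$, let
\[
B_i(t)=\max\left\{0,\ \frac{C_i^f q_i-C^b\mu_i t}{C_i^f+C^b\lambda_i+\nu t}\right\}\in[0,q_i].
\]
The continuous map $B_1\circ B_2$ sends $[0,q_1]$ into itself, so it has a fixed point $x_1^b$. Put $x_2^b=B_2(x_1^b)$ and $x_i^f=q_i-x_i^b$. Then $x_i^b=B_i(x_j^b)$ for both $i$, so
\[
J_i^b(\bb{x})-J_i^f(\bb{x})=\left(C_i^f+C^b\lambda_i+\nu x_j^b\right)x_i^b-\left(C_i^f q_i-C^b\mu_i x_j^b\right)
\]
is nonnegative, and is zero if $x_i^b>0$. This gives~\eqref{eq:wdp}.
\end{proof}

\subsection{Equilibrium Uniqueness}

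The idea is as follows. Suppose that an amount $\delta$ of the traffic bound for exit $i$ moves onto the bifurcating lane, while at most $\delta$ of the other traffic leaves it. Under the condition below, the bifurcating lane then becomes strictly less attractive for exit $i$, relative to the feed--through lane. Such a move cannot lead from one equilibrium to another.

\begin{theorem}[{\cite[Theorem 1]{li2019}}]\label{thm:uniq}
A diverge $G=(\bb{Q},\bb{C})$ has only one equilibrium if
\begin{equation}\label{eq:cond}
(\lambda_i-\mu_i)C^b\geq \nu-C_i^f\qquad\text{for both } i\in I.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $\bb{x}\neq\bb{y}$ are equilibria. Choose $i$ to maximize $|x_i^b-y_i^b|$, and name the two equilibria so that $\delta:=x_i^b-y_i^b>0$. Then $x_j^b-y_j^b\geq-\delta$ and $0\leq y_i^b<1$. Using these bounds and then~\eqref{eq:cond}, we get
\begin{align}
J_i^b(\bb{x})-J_i^b(\bb{y})
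&=\left(C^b\lambda_i+\nu x_j^b\right)\delta+\left(C^b\mu_i+\nu y_i^b\right)\left(x_j^b-y_j^b\right)\label{eq:id}\\
&>C^b\lambda_i\,\delta-\left(C^b\mu_i+\nu\right)\delta\notag\\
&\geq -C_i^f\delta=J_i^f(\bb{x})-J_i^f(\bb{y}).\notag
\end{align}
However, $x_i^b=y_i^b+\delta$ and $y_i^f=x_i^f+\delta$ are positive, so~\eqref{eq:wdp} gives
\begin{equation}\label{eq:used}
J_i^b(\bb{x})\leq J_i^f(\bb{x}),\qquad J_i^b(\bb{y})\geq J_i^f(\bb{y}).
\end{equation}
Subtracting these two inequalities contradicts the chain above.
\end{proof}

This is the entire proof. Equality in~\eqref{eq:cond}, unused lanes and zero demands need no separate treatment.

\section{Parameter Studies}\label{sec:param}

The authors of~\cite{li2019} point out that~\eqref{eq:cond} is not necessary for uniqueness. We now determine how far its dependence on $\nu$ can be relaxed by a constant factor. In this section, we abbreviate
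\[
a_i=C_i^f+C^b\lambda_i,\qquad m_i=C^b\mu_i,
\]
so that~\eqref{eq:cond} reads $a_i-m_i\geq\nu$.

\subsection{A Weaker Condition}

Making the same comparison at both exits gains a factor of two.

\begin{theorem}\label{thm:half}
A diverge $G=(\bb{Q},\bb{C})$ has only one equilibrium if $a_i-m_i\geq\nu/2$ for both $i\in I$.
\end{theorem}

\begin{proof}
Label the exits so that $q_2\leq 1/2$, and suppose that $\bb{x}\neq\bb{y}$ are equilibria. The identity~\eqref{eq:id} and the inequalities~\eqref{eq:used} hold for any $i$ with $\delta=x_i^b-y_i^b>0$. Together they give
\begin{equation}\label{eq:step}
a_i\left(x_i^b-y_i^b\right)\leq\left(m_i+\nu y_i^b\right)\left(y_j^b-x_j^b\right),
\end{equation}
and in particular $y_j^b>x_j^b$. The same is true with $\bb{x}$ and $\bb{y}$ exchanged, so we may assume that $x_1^b>y_1^b$ and $y_2^b>x_2^b$. Multiplying~\eqref{eq:step} for $i=1$ by its exchanged version for $i=2$, and canceling the differences, we obtain
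\begin{equation}\label{eq:prod}
a_1a_2\leq\left(m_1+\nu y_1^b\right)k,\qquad\text{where } k=m_2+\nu x_2^b.
\end{equation}
Since $0\leq x_2^b<y_2^b\leq q_2\leq 1/2$, the hypothesis gives $k<a_2$, while~\eqref{eq:costs} and~\eqref{eq:wdp} give
\[
k\,y_1^b\leq J_2^b(\bb{y})\leq J_2^f(\bb{y})\leq C_2^f/2\leq a_2/2.
\]
Hence $(m_1+\nu y_1^b)k<(m_1+\nu/2)a_2\leq a_1a_2$, contradicting~\eqref{eq:prod}.
\end{proof}

For example, the calibration in~\cite{li2019} has $C_i^f=C^b=1.45$, $\lambda_i=0.87$, $\mu_i=0.69$ and $\nu=1$. With the other coefficients held fixed, Theorem~\ref{thm:uniq} covers $\nu\leq 1.711$, and Theorem~\ref{thm:half} covers $\nu\leq 3.422$.

\subsection{Diverges with Two Equilibria}

The constant $1/2$ cannot be lowered.

\begin{proposition}\label{prop:sharp}
For every $\theta<1/2$, there is a diverge that satisfies $a_i-m_i\geq\theta\nu$ for both $i\in I$ and has at least two equilibria.
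\end{proposition}

\begin{proof}
Choose $r\in(0,1)$ with $r^2+r-1\geq 2\theta$. Let $q_1=q_2=1/2$, $\nu=2$, $C^b=2/(1-r)$, and
\begin{align*}
a_1&=r, & m_1&=1-r^2, & C_1^f&=ra_1,\\
a_2&=C^b, & m_2&=r\left(a_2+r^2\right), & C_2^f&=rm_2.
\end{align*}
Then $a_1-m_1=r^2+r-1$ and $a_2-m_2=2-r^3$ are both at least $\theta\nu$. Also $0<C_i^f<a_i\leq C^b$ and $0<m_i<C^b$, so $\lambda_i=(a_i-C_i^f)/C^b$ and $\mu_i=m_i/C^b$ lie in $(0,1)$, as the model requires. For feasible $\bb{x}$, we have
\begin{align*}
J_1^b(\bb{x})-J_1^f(\bb{x})&=a_1\left(x_1^b-r/2\right)+\left(m_1+2x_1^b\right)x_2^b,\\
J_2^b(\bb{x})-J_2^f(\bb{x})&=m_2\left(x_1^b-r/2\right)+\left(a_2+2x_1^b\right)x_2^b.
\end{align*}
Both differences vanish at $(x_1^b,x_2^b)=(r/2,\,0)$. They also vanish at $(r^2/2,\ r^2(1-r)/2)$, because $m_1+r^2=a_1/r$ and $a_2+r^2=m_2/r$. These two points are distinct and lie in $[0,1/2]^2$, so they define two equilibria.
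\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

The uniqueness theorem of Li, Mehr and Horowitz follows from comparing two equilibria at the exit where they differ most. Comparing them at both exits shows that $\nu$ can be replaced by $\nu/2$ in the hypothesis, and this constant is the best possible over all diverges in the model. The examples that establish optimality have very different coefficients at the two exits. It would be useful to learn whether coefficients calibrated on real diverges ever produce more than one equilibrium.

\begin{thebibliography}{99}

\bibitem{mehr2018}
N.~Mehr, R.~Li, and R.~Horowitz, ``A game theoretic macroscopic model of bypassing at traffic diverges with applications to mixed autonomy networks,'' arXiv:1809.02762, 2018.

\bibitem{wardrop1952}
J.~G. Wardrop, ``Some theoretical aspects of road traffic research,'' \emph{Proceedings of the Institution of Civil Engineers}, vol.~1, no.~3, pp.~325--362, 1952.

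\bibitem{li2019}
R.~Li, N.~Mehr, and R.~Horowitz, ``An extended game--theoretic model for aggregate lane choice behavior of vehicles at traffic diverges with a bifurcating lane,'' arXiv:1904.08358, 2019.

\bibitem{wang2026}
K.~Wang, H.~He, and R.~Li, ``When altruism meets autonomy: Managing bottleneck congestion with strategic autonomous vehicles,'' arXiv:2604.21941, 2026.

\bibitem{taussky1949}
O.~Taussky, ``A recurring theorem on determinants,'' \emph{American Mathematical Monthly}, vol.~56, pp.~672--676, 1949.

\bibitem{more1973}
J.~J. Mor\'e and W.~C. Rheinboldt, ``On $P$- and $S$-functions and related classes of $n$-dimensional nonlinear mappings,'' \emph{Linear Algebra and its Applications}, vol.~6, pp.~45--68, 1973.

\bibitem{more1974}
J.~J. Mor\'e, ``Classes of functions and feasibility conditions in nonlinear complementarity problems,'' \emph{Mathematical Programming}, vol.~6, pp.~327--338, 1974.

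\bibitem{gabay1980}
D.~Gabay and H.~Moulin, ``On the uniqueness and stability of Nash equilibria in noncooperative games,'' in \emph{Applied Stochastic Control in Econometrics and Management Science}. North-Holland, 1980, pp.~271--293.

\bibitem{scutari2012}
G.~Scutari, F.~Facchinei, J.-S. Pang, and D.~P. Palomar, ``Real and complex monotone communication games,'' arXiv:1212.6235.

\bibitem{parise2017}
F.~Parise and A.~Ozdaglar, ``A variational inequality framework for network games: Existence, uniqueness, convergence and sensitivity analysis,'' arXiv:1712.08277, 2017.

\bibitem{braess1979}
D.~Braess and G.~Koch, ``On the existence of equilibria in asymmetrical multiclass-user transportation networks,'' \emph{Transportation Science}, vol.~13, no.~1, pp.~56--63, 1979.

\end{thebibliography}

\end{document}
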